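# Truncation Is Second Order: Convergence of Consensus-and-Factorization LoRA on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Low-Rank Adaptation (LoRA) can avoid the interference caused by averaging factors by averaging their products and returning to rank $r$ with a truncated singular value decomposition (TSVD). This is the DeCAF algorithm. The TSVD is discontinuous, and the existing rate argument for DeCAF leaves it out. We analyze the algorithm with the TSVD in place.

Our main theorem is deterministic. If local training moves each factor by at most $\delta$ per round, then after a geometric transient the TSVD discards only $\mathcal O(\delta^2)$ per round. This holds for every connected network, initialization and local optimizer, with no condition on singular values and no dependence on the matrix dimensions.

We then determine the worst-case rate of DeCAF with constant-step SGD. Over $T$ rounds, the squared factor gradient decays as $\Theta(1/\sqrt T)$, and adding agents does not improve this. However, shrinking the small singular values of the output restores the linear speedup $\mathcal O(1/\sqrt{NT})$ for $N$ agents.

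## 1 Introduction

LoRA [2] fine-tunes a frozen weight matrix by learning an update $BA$ of rank at most $r$. When agents train on separate data, averaging $A$ and $B$ separately does not average their updates. Saadati et al. [1] call this *model consensus interference*. Their algorithm DeCAF removes it by gossiping products and refactorizing with a TSVD.

This raises a new difficulty. A gradient step has size $\alpha$, so an analysis must show that the TSVD discards much less than $\alpha$. Proposition 1 of [1] bounds the discarded part by a constant. The subsequent argument for an $\mathcal O(1/\sqrt T)$ rate explicitly assumes that no TSVD takes place.

Perturbation theory does not close this gap. The set of rank-$r$ matrices has curvature $1/\sigma_r$, where $\sigma_r$ is the $r$-th singular value. LoRA starts at $\sigma_r=0$ and may remain near it. On a sparse graph, neighbors can also discard different directions, and each such error creates disagreement for the next round. We therefore ask:

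*Is gossip with repeated truncation stable without any control of singular values, and does it preserve the rate of decentralized SGD?*

**Contributions.**

1. We prove that truncation is second order in the size of the local updates, uniformly over all spectra (Theorem 1). We also show that the theorem fails if the singular values are placed in one factor (Proposition 1).
2. We prove that DeCAF follows centralized LoRA to first order (Proposition 2) and converges at rate $\mathcal O(1/\sqrt T)$ with no truncation floor (Theorem 2a).
3. We prove that its iterates have no linear speedup in the worst case (Theorem 3). A local shrinkage of the output recovers the speedup (Theorem 2b).

**Table 1.** Guarantees for the squared factor gradient on a fixed network.

| Method | Averages | Truncation per round | Rate |
|---|---|---|---|
| Dec-LoRA [3] | factors | none | $\mathcal O(1/\sqrt T)$ |
| DLoRA [1] | factors | none | $\mathcal O(1/\sqrt{NT})$ |
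| DeCAF, analysis in [1] | products | $\mathcal O(1)$ | argued without the TSVD |
| DeCAF, this work | products | $\mathcal O(\alpha^2)$ | $\Theta(1/\sqrt T)$ |
| DeCAF with shrunk output, this work | products | $\mathcal O(\alpha^2)$ | $\mathcal O(1/\sqrt{NT})$ |

## 2 Related Works

**Low-Rank Adaptation.** Federated methods handle interference by freezing a factor [4] or by truncating the averaged product at a server, as in FlexLoRA [5]. FedPA-LoRA [6] proves a stationarity rate for penalized local objectives. There, clients keep their own factors and the truncated average serves as a reference. A server sends everyone the same matrix, so truncation creates no disagreement between clients.

**Decentralized Learning.** Linear speedup for decentralized SGD is established in [7, 8]. Existing guarantees for decentralized LoRA concern factor averaging [1, 3], alternating factors [9], or one model on a random walk [10]. The last work cites truncation error as a drawback of product averaging. Projected consensus on compact manifolds converges linearly near agreement [11, 12], in a neighborhood determined by the geometry of the manifold. Those results do not apply at the singular points of the set of bounded-rank matrices.

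**Matrix Analysis.** Error bounds that tolerate small singular values are known for single trajectories of low-rank integrators [13]. The usual perturbation bound for balanced factors depends on $\sigma_r$ [14]. The product dynamics of balanced factors are due to Arora, Cohen and Hazan [15]. We also use the Araki–Yamagami inequality [16] and standard facts from [17]. Singular value shrinkage is classical in denoising [18]; here it removes a bias of the algorithm.

## 3 Preliminaries and Problem Formulation

**LoRA.** Let $1\le r\le\min\{d,k\}$, $B\in\mathbb R^{d\times r}$, $A\in\mathbb R^{r\times k}$ and $X=BA$. The pair $(B,A)$ is *balanced* if $B^\top B=AA^\top$. In that case
$$A^\top A=|X|:=(X^\top X)^{1/2},\qquad BB^\top=|X^\top|.$$
Hence $X$ determines a balanced pair up to $(B,A)\mapsto(BQ,Q^\top A)$ with $Q$ orthogonal. The split $B=U\Sigma^{1/2}$, $A=\Sigma^{1/2}V^\top$ used in DeCAF is balanced.

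Let $\mathcal T(Y)$ be the set of best Frobenius approximations of $Y$ of rank at most $r$. By the Eckart–Young theorem, a matrix $Z$ of rank at most $r$ belongs to $\mathcal T(Z+E)$ exactly when
$$Z^\top E=0,\qquad EZ^\top=0,\qquad \|E\|_2\le\sigma_r(Z).\tag{1}$$

**Problem Formulation.** Agent $i\in[N]$ has a loss $f^i(X)$, into which we absorb the frozen weights and the LoRA scaling factor. The agents minimize $f(BA)$, where $f=\frac1N\sum_if^i$. Define
$$\mathcal P_X(g)=g|X|+|X^\top|g,\qquad \mathcal S(X)=\langle\nabla f(X),\mathcal P_X\nabla f(X)\rangle .$$
For balanced factors, $\mathcal S(BA)=\|\nabla_Af\|_F^2+\|\nabla_Bf\|_F^2$. This is the stationarity measure of [1, 3, 10].

A bold letter denotes a family $\mathbf X=(X^i)_{i\in[N]}$, with mean $\bar X$. We identify it with the stacked $Nd\times k$ matrix $N^{-1/2}[X^1;\dots;X^N]$ and write
$$\|\mathbf X\|^2=\frac1N\sum_i\|X^i\|_F^2,\qquad \operatorname{dis}(\mathbf X)=\|\mathbf X-\bar X\|.$$
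Subtracting a single matrix from a family means subtracting it from each member.

## 4 Main Results

All proofs are in Appendix A.

**Algorithm 1 (DeCAF).** Agent $i$ holds a balanced pair with product $X_t^i=B_t^iA_t^i$. Round $t=0,1,\dots$ has three steps.

1. *Local update.* Compute increments $b_t^i,a_t^i$ and send $B_t^i+b_t^i$ and $A_t^i+a_t^i$ to the neighbors.
2. *Product consensus.* Form $Y_t^i=\sum_j(\Pi_t)_{ij}(B_t^j+b_t^j)(A_t^j+a_t^j)$.
3. *Factorization.* Take any $X_{t+1}^i\in\mathcal T(Y_t^i)$ and any balanced factorization of it.

The truncation error is $E_t^i=Y_t^i-X_{t+1}^i$, and the initial disagreement is $\Delta_0=\operatorname{dis}(\mathbf X_0)$. The usual initialization $B=0$ is covered by starting the clock after the first round.

**Assumption 1.** Each $\Pi_t$ is nonnegative and doubly stochastic, and $\|\Pi_t-J\|_2\le1-\gamma$, where $J=\frac1N\mathbf 1\mathbf 1^\top$ and $0<\gamma\le1$.

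Every connected undirected graph admits such weights. The matrices may also be nonsymmetric and vary with time. Throughout,
$$m=2\Big\lceil C_0\,\frac r\gamma\log\frac{2Nr}\gamma\Big\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

**Theorem 1 (Truncation is second order).** *Let Assumption 1 hold, and let the increments be arbitrary subject to $\|a_t^i\|_F,\|b_t^i\|_F\le\delta$. Put $\omega_t=2^{-t/m}\Delta_0+m^7\delta^2$. There is an absolute constant $C$ such that, for every $t\ge0$:*

*(a) $\|\mathbf E_t\|\le C\omega_t$.*

*(b) There are a balanced pair $(B,A)$ and orthogonal matrices $Q^i$ with*
$$\frac1N\sum_i\Big(\|B_t^i-BQ^i\|_F^2+\|A_t^i-Q^{i\top}A\|_F^2\Big)\le Cm^2\omega_t .$$

The theorem assumes nothing about losses or about the size or spectrum of the adapters. The increments may come from many local steps, from Adam, or from an adversary. Part (b) says that the factors synchronize up to rotation, although they are never averaged. With $\delta=0$, the theorem gives geometric agreement from every initialization.

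The order $\delta^2$ is attained. Take $r=1$, $N=2$, $\Pi_t=J$, $B=A^\top=e_1$ and $\delta<1$. Give the agents the opposite increments $b=a^\top=\pm\delta e_2$. Then $Y=\operatorname{diag}(1,\delta^2)$ in every round.

An alternative offered in [1] is the split $B=U\Sigma$, $A=V^\top$. Theorem 1 is false for it.

**Proposition 1 (Balance is needed).** *There is a two-agent least-squares problem with $\Delta_0=0$ on which gradient steps with the split $(U\Sigma,V^\top)$ behave as follows. For every step size $0<\alpha\le1/16$ and every $t$, the increments have norm at most $\alpha$, but $\|E_t^i\|_F\ge\alpha/4$ and $\|\nabla_Bf\|_F\ge1/4$ at both agents.*

**DeCAF with SGD.** From now on,
$$b_t^i=-\alpha g_t^iA_t^{i\top},\qquad a_t^i=-\alpha B_t^{i\top}g_t^i,$$
where $g_t^i$ is a stochastic gradient of $f^i$ at $X_t^i$. Thus gradients are evaluated at the factors to which they are applied.

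The listing in [1] instead carries factor gradients across the TSVD. Theorem 1 covers that order too. A convergence theorem needs a convention such as ours, because an SVD may return $(-B,-A)$ and turn the carried step into an ascent step.

**Assumption 2.** Each $\nabla f^i$ is $L$-Lipschitz in the Frobenius norm, and $f\ge f^*$.

**Assumption 3.** Given the past, the stochastic gradients are independent across agents, unbiased, and have variance at most $\zeta^2$. At every query point, their Frobenius norm is at most $G$ almost surely.

**Assumption 4.** Almost surely, $\|A_t^i\|_2,\|B_t^i\|_2\le c$ for all $i,t$.

These assumptions follow [1], except that we bound sampled gradients as well as their means. Appendix A.7 gives a sufficient condition for Assumption 4. Below, $\lesssim$ hides constants depending only on $L,G,c$, and $\alpha_0\in(0,1]$ is a small constant of the same kind.

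**Proposition 2 (Reduction to centralized LoRA).** *Let Assumptions 1–4 hold and $\alpha\le\alpha_0m^{-8}$. Put $\xi_t=\frac1N\sum_i(g_t^i-\nabla f^i(X_t^i))$. Then*
$$\bar X_{t+1}=\bar X_t-\alpha\mathcal P_{\bar X_t}\big(\nabla f(\bar X_t)+\xi_t\big)+e_t,\tag{2}$$
*where, almost surely,*
$$\|e_t\|_F\lesssim m^7\alpha^2+2^{-t/m}\Delta_0,\qquad \operatorname{dis}(\mathbf X_t)\lesssim m\big(\alpha+2^{-t/m}\Delta_0\big).$$

Apart from $e_t$, this is a stochastic Euler step for $\dot X=-\mathcal P_X\nabla f(X)$. That equation governs the product under centralized gradient flow from balanced factors [15].

For $\varepsilon>0$, let
$$\varphi(x)=\frac{x^3}{x^2+\varepsilon^2},$$
and let $\varphi(X)$ apply $\varphi$ to the singular values of $X$. An agent can compute $\varphi(X_t^i)$ from the SVD it already has. This moves its adapter by at most $\varepsilon\sqrt r/2$ in Frobenius norm.

**Theorem 2 (Convergence).** *Under the conditions of Proposition 2, let $D=1+f(\bar X_0)-f^*+m\Delta_0$. For every $T\ge1$:*

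*(a) The iterates satisfy*
$$\frac1{NT}\sum_{t<T}\sum_i\mathbb E\,\mathcal S(X_t^i)\lesssim\frac D{\alpha T}+m^7\alpha .$$

*(b) With $\varepsilon=(m^7\alpha)^{2/3}$, the shrunk outputs satisfy*
$$\frac1{NT}\sum_{t<T}\sum_i\mathbb E\,\mathcal S(\varphi(X_t^i))\lesssim\frac D{\alpha T}+\frac{\alpha\zeta^2}N+m^{11}\alpha^{4/3}.$$

**Convergence rate.** Take $T$ large enough for the step-size condition. With $\alpha=1/\sqrt T$, part (a) gives the $\mathcal O(1/\sqrt T)$ rate asserted in [1]. With $\alpha=\sqrt{N/T}$, part (b) gives
$$\mathcal O\Big(\frac{D+\zeta^2}{\sqrt{NT}}+m^{11}\Big(\frac NT\Big)^{2/3}\Big).$$
From a common initialization, the leading term involves neither $r$ nor $\gamma$. Shrinkage is applied only to the reported adapter, so training and communication are unchanged.

The difference between (a) and (b) is real.

**Theorem 3 (No linear speedup for the iterates).** *There are a convex loss shared by all agents, a gradient oracle and a common initialization with the following property. For every $N$, all mixing matrices satisfying Assumption 1, and every $0<\alpha\le1/5$, Assumptions 2–4 hold with absolute constants, and for every $T\ge1$,*
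$$\frac1{NT}\sum_{t<T}\sum_i\mathbb E\,\mathcal S(X_t^i)\ \ge\ \frac\alpha{128}+\frac1{1+4\alpha T}\ \ge\ \frac1{26\sqrt T}.$$

The cause is the term $\frac1N\sum_ib^ia^i$ in the average of products. Its two factors contain the same noise, so averaging over agents does not reduce its mean. Exact factor averaging replaces it by $\bar b\,\bar a$, whose noise contribution is $N$ times smaller. Thus removing interference introduces a bias of its own. The proof of Theorem 2(b) shows that this bias costs the speedup only through small singular values.

**Limitations.** The powers of $m$ are not optimized, so the guaranteed onset of linear speedup is late. Theorem 2 treats one adapted matrix and one SGD step per round. Like the results in Table 1, it certifies stationarity and not optimality; $X=0$ is always stationary. Theorem 3 is a worst-case statement for constant step sizes. We report no experiments.

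## 5 Conclusions and Broader Impact

Product gossip with a balanced TSVD is stable on every connected network, and its truncation error is second order regardless of the spectrum. DeCAF therefore converges without extra gossip rounds, extra rank or error feedback. For deployments in which data must stay local, the analysis suggests splitting singular values evenly between the factors and shrinking the smallest ones in the final adapter. The optimal dependence on rank and spectral gap remains open.

## Appendix A: Additional Analysis

The proof of Theorem 1 has three parts. Section A.1 shows that truncated gossip tolerates additive perturbations. Section A.2 shows that first-order changes of the factors can be subtracted from the dynamics at a second-order cost. Section A.3 combines these facts over windows of $m$ rounds.

In these sections, $C$ denotes absolute constants. Put $s=\exp(-\gamma m/(4r+4))$. With $x=2Nr/\gamma\ge2$, we have $s\le x^{-C_0/4}$ and $m\le4C_0x^2$. We can therefore fix $C_0$ so that
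$$m\ge\max\{r,2/\gamma\},\qquad sm^2\sqrt N\le1/40.\tag{3}$$
On stacked matrices, $\Pi_t$ and $J$ act as $\Pi_t\otimes I_d$ and $J\otimes I_d$.

### A.1 Stability of truncated gossip

Along any trajectory, a TSVD acts as left multiplication by an orthogonal projection. The first lemma holds for every sequence of such projections, so their discontinuity does not matter.

**Lemma 1.** *Let each $P_t$ be block diagonal, with $N$ blocks that are orthogonal projections of $\mathbb R^d$ of rank at most $r$. Then $M_t=P_{t-1}\Pi_{t-1}\cdots P_0\Pi_0$ satisfies*
$$\sigma_{r+1}(M_t)\le\Big(1-\frac\gamma{r+1}\Big)^{t/2}.$$

*Proof.* We may assume $Nd>r$. Assumption 1 gives $\Pi_t\Pi_t^\top\preceq(1-\gamma)I+\gamma J$. Also, $\operatorname{tr}(P_tJP_t)$ is the average rank of the blocks, which is at most $r$. Hence
$$\sum_{l\le r+1}\sigma_l^2(P_t\Pi_t)\le(1-\gamma)(r+1)+\gamma r=r+1-\gamma .$$
By the AM–GM inequality, the product of these squared singular values is at most $(1-\frac\gamma{r+1})^{r+1}$. The product of the top $r+1$ singular values is the norm of the $(r+1)$-th exterior power, so it is submultiplicative. For $M_t$, this product is at least $\sigma_{r+1}(M_t)^{r+1}$. ∎

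**Lemma 2.** *Let $\mathbf U_0,\dots,\mathbf U_m$ be families with $\|\mathbf U_0-X_*\|\le v$ for some $X_*$ of rank at most $r$. Suppose that for each $t<m$ there are $\mathbf Y'_t$ and $Z_t^i\in\mathcal T(Y_t'^i)$ with*
$$\|\mathbf Y'_t-\Pi_t\mathbf U_t\|\le w,\qquad\|\mathbf U_{t+1}-\mathbf Z_t\|\le w .$$
*Put $\mathbf F_t=\mathbf U_{t+1}-\Pi_t\mathbf U_t$. Then*

*(i) $\|\mathbf F_t\|\le v+3mw$ for $t<m$;*

*(ii) $\|\mathbf U_t-X_*\|\le2mv+3m^2w$ for $t\le m$;*

*(iii) $\operatorname{dis}(\mathbf U_m)\le v/8+5m^2w$.*

*Proof.* Let $\tau_t$ be the Frobenius distance from the stacked matrix $\mathbf U_t$ to the matrices of rank at most $r$. Then $\tau_0\le v$.

By (1), $\mathbf Z_t=P_t\mathbf Y'_t$ with $P_t$ as in Lemma 1. Therefore
$$\|\mathbf U_{t+1}-P_t\Pi_t\mathbf U_t\|\le2w.\tag{4}$$
Multiplication by $P_t\Pi_t$ increases neither norm nor rank, so $\tau_t\le v+2tw$.

Every block of a stacked matrix of rank at most $r$ has rank at most $r$. Optimality of the TSVD thus gives $\|\mathbf Y'_t-\mathbf Z_t\|\le\tau_t+w$, and
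$$\|\mathbf F_t\|\le\tau_t+3w.\tag{5}$$
This proves (i). Since $\Pi_t$ is nonexpansive and fixes constant families, summing (i) proves (ii).

Now let $m/2\le t\le m$. By (4), $\mathbf U_t=M_t\mathbf U_0+\mathbf W_t$ with $\|\mathbf W_t\|\le2mw$. By Lemma 1, $M_t=M'+M''$ with $\operatorname{rank}M'\le r$ and $\|M''\|_2\le s$. Rearranging,
$$\mathbf U_t=(I-M'')^{-1}M'\mathbf U_0+(I-M'')^{-1}\big[M''(\mathbf U_0-\mathbf U_t)+\mathbf W_t\big].$$
The first term has rank at most $r$. The second involves the displacement $\mathbf U_0-\mathbf U_t$, and not the size of $\mathbf U_0$. By (ii) and (3),
$$\tau_t\le2s(3mv+3m^2w)+4mw\le6smv+5mw .$$

Finally, $\operatorname{dis}(\mathbf U_{t+1})\le(1-\gamma)\operatorname{dis}(\mathbf U_t)+\|\mathbf F_t\|$. Iterating from $m/2$ and using (5),
$$\operatorname{dis}(\mathbf U_m)\le s(2mv+3m^2w)+\tfrac m2(6smv+8mw)\le v/8+5m^2w.\qquad∎$$

### A.2 Perturbation lemmas without a singular value gap

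The TSVDs of nearby matrices can be far apart. Nevertheless, truncation nearly commutes with a tangent translation if we may also perturb its input.

**Lemma 3.** *Let $(B,A)$ be balanced, $\|p\|_F,\|q\|_F\le u$, and $\Lambda=pA+Bq$. Let $Y$ be any matrix, $Z\in\mathcal T(Y+\Lambda)$, and $h=u+\|Y-BA\|_F^{1/2}$. Then there are $Y'$ and $Z'\in\mathcal T(Y')$ with*
$$\|Z'-(Z-\Lambda)\|_F\le8uh,\qquad\|Y'-Y\|_F\le11uh .$$

*Proof.* The case $u=0$ is trivial. Otherwise, set $B'=B+p$, $A'=A+q$, $E=Y+\Lambda-Z$ and $\Xi=Z-B'A'$. Since $\|Y+\Lambda-B'A'\|_F\le h^2$, we have
$$\|E\|_F\le h^2,\qquad\|\Xi\|_F\le2h^2 .$$

*Construction of $Z'$.* Define
$$S_1=h^2(B'^\top B'+h^2I)^{-1},\qquad K_1=h^{-2}pS_1B'^\top,$$
$$S_2=h^2(A'A'^\top+h^2I)^{-1},\qquad K_2=h^{-2}A'^\top S_2q .$$
Then $\|S_1\|_2,\|S_2\|_2\le1$ and $\|B'S_1\|_2,\|S_2A'\|_2\le h/2$. In particular,
$$\|K_1\|_2,\|K_2\|_2\le\nu:=\frac u{2h}\le\frac12 .$$
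Direct multiplication gives $(I-K_1)B'=B+pS_1$ and $A'(I-K_2)=A+S_2q$.

Because $(B,A)$ is balanced, $\|S_1A\|_2=\|BS_1\|_2\le h/2+u\le3h/2$. Likewise, $\|BS_2\|_2=\|S_2A\|_2\le3h/2$. It follows that
$$\|(I-K_1)B'A'(I-K_2)-BA\|_F\le3uh+u^2\le4uh .$$
Set $Z'=(I-K_1)Z(I-K_2)$. Since $Z-\Lambda=BA+pq+\Xi$,
$$\|Z'-(Z-\Lambda)\|_F\le4uh+u^2+(2\nu+\nu^2)\,2h^2\le8uh .$$

*Construction of $Y'$.* Let $P$ and $P'$ project orthogonally onto the column and row spaces of $Z'$. Put
$$E'=(1-\nu)^2(I-P)E(I-P'),\qquad Y'=Z'+E' .$$
We have $\sigma_r(Z')\ge(1-\nu)^2\sigma_r(Z)\ge\|E'\|_2$. So $Z'\in\mathcal T(Y')$ by (1).

The range of $(I-K_1)^{-1}P$ lies in the column space of $Z$, which $E^\top$ annihilates. Hence $E^\top P=-E^\top K_1(I-K_1)^{-1}P$, and $\|PE\|_F\le2\nu\|E\|_F$. Symmetrically, $\|EP'\|_F\le2\nu\|E\|_F$. Therefore $\|E'-E\|_F\le6\nu h^2=3uh$. The identity $Y'-Y=Z'-(Z-\Lambda)+E'-E$ finishes the proof. ∎

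**Lemma 4.** *Let $(B,A)$ and $(B_1,A_1)$ be balanced, and suppose $B_1A_1=BA+pA+Bq+\Xi$ with $\|p\|_F,\|q\|_F\le u$. Then some orthogonal $Q$ satisfies*
$$\|B_1-BQ\|_F^2+\|A_1-Q^\top A\|_F^2\le C\sqrt r\,\big(u^2+\|\Xi\|_F\big).$$

*Proof.* Encode a pair as $V=[B;A^\top]$. After padding with zeros, we may assume $d,k\ge3r$.

*Step 1.* Let $V^\circ$ be balanced and $V'$ arbitrary, both of inner dimension $3r$. We claim that some balanced $V''$ has the same product as $V'$ and satisfies
$$\|V''-V'\|_F\le\sqrt2\,\|V'-V^\circ\|_F.\tag{6}$$
It suffices to treat full-rank $B'$ and $A'$. Indeed, (6) keeps $V''$ bounded along an approximating sequence, so we may pass to a limit.

The equation $M(B'^\top B')M=A'A'^\top$ has a positive definite solution, the geometric mean of $(B'^\top B')^{-1}$ and $A'A'^\top$. The pair $B''=B'M^{1/2}$, $A''=M^{-1/2}A'$ is balanced. Rotating all three pairs by one orthogonal matrix, we may take $M$ diagonal.

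Write $b_l$ for columns and $a_l$ for rows. Then $b_l''$ and $a_l''$ are positive multiples of $b_l'$ and $a_l'$, and both have length $(\|b_l'\|\|a_l'\|)^{1/2}$. Since $\|b_l^\circ\|=\|a_l^\circ\|$,
$$\|b_l''-b_l'\|+\|a_l''-a_l'\|=\big|\|b_l'\|-\|a_l'\|\big|\le\|b_l'-b_l^\circ\|+\|a_l'-a_l^\circ\| .$$
Squaring and summing gives (6).

*Step 2.* The matrix $\Xi-pq=B_1A_1-(B+p)(A+q)$ has rank at most $2r$. Factor it as $\Xi_1\Xi_2$ with inner dimension $2r$ and
$$\|\Xi_1\|_F^2=\|\Xi_2\|_F^2=\|\Xi-pq\|_*\le\sqrt{2r}\,(\|\Xi\|_F+u^2).$$
Apply Step 1 with $V^\circ=[V,0]$, $B'=[B+p,\Xi_1]$ and $A'=[A+q;\Xi_2]$. This gives a balanced factorization $V''$ of $B_1A_1$ with
$$\|V''-V^\circ\|_F^2\le C\sqrt r\,(u^2+\|\Xi\|_F).$$
By uniqueness of balanced factors, $V''$ is a rotation of $[V_1,0]$. The Procrustes formula then gives
$$\min_Q\|V_1-VQ\|_F^2=\|V_1\|_F^2+\|V\|_F^2-2\|V^\top V_1\|_*\le\|V''-V^\circ\|_F^2.\qquad∎$$

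### A.3 Proof for Theorem 1

Call a family $\mathbf X$ *$v$-aligned* if there are a balanced pair $(B,A)$ and matrices $p^i,q^i$ of Frobenius norm at most $4m\delta$ such that
$$\big\|(X^i-BA-p^iA-Bq^i)_i\big\|\le v .$$
In any family, a member $X^j$ closest to the mean satisfies
$$\|X^j-\bar X\|_F\le\operatorname{dis}(\mathbf X),\qquad\|\mathbf X-X^j\|\le\sqrt2\operatorname{dis}(\mathbf X).\tag{7}$$
Hence $\mathbf X_0$ is $\sqrt2\Delta_0$-aligned.

Consider a window of $m$ rounds that starts in a $v$-aligned state, with witnesses $(B,A)$ and $p_0^i,q_0^i$. Number its times $0,\dots,m$ and put $u=5m\delta$.

*Step 1: subtract the first-order motion.* We define $p_t^i,q_t^i$ recursively, with norms at most $(4m+t)\delta\le u$. Given them, set
$$U_t^i=X_t^i-p_t^iA-Bq_t^i,\qquad v_t^i=\|U_t^i-BA\|_F .$$
Lemma 4 gives an orthogonal $Q_t^i$ with
$$(\kappa_t^i)^2:=\|B_t^i-BQ_t^i\|_F^2+\|A_t^i-Q_t^{i\top}A\|_F^2\le C\sqrt r\,(u^2+v_t^i).\tag{8}$$
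Expanding the local update,
$$(B_t^i+b_t^i)(A_t^i+a_t^i)=X_t^i+b_t^iQ_t^{i\top}A+BQ_t^ia_t^i+R_t^i .$$
Since $r^{1/4}\delta\le u$, the remainder satisfies
$$\|R_t^i\|_F\le2\delta\kappa_t^i+\delta^2\le Cu\Big(u+\sqrt{v_t^i}\Big).$$
Now define
$$p_{t+1}^i=\sum_j(\Pi_t)_{ij}\big(p_t^j+b_t^jQ_t^{j\top}\big),\qquad q_{t+1}^i=\sum_j(\Pi_t)_{ij}\big(q_t^j+Q_t^ja_t^j\big).$$
These are convex combinations, so the norm bound is maintained. With $\tilde{\mathbf Y}_t=\Pi_t(\mathbf U_t+\mathbf R_t)$, we obtain
$$Y_t^i=\tilde Y_t^i+p_{t+1}^iA+Bq_{t+1}^i.\tag{9}$$

*Step 2: the rest follows perturbed truncated gossip.* Let $V=\max_{t\le m}\|\mathbf U_t-BA\|$. Since $\frac1N\sum_iv_t^i\le V$,
$$\|\mathbf R_t\|\le Cu(u+\sqrt V),\qquad\|\tilde{\mathbf Y}_t-BA\|\le C(u^2+V).$$
Apply Lemma 3 to (9) at each agent, with $Z=X_{t+1}^i$, so that $Z-\Lambda=U_{t+1}^i$. Squaring its bounds and averaging over agents shows that $(\mathbf U_t)$ satisfies Lemma 2 with $X_*=BA$ and
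$$w=Cu(u+\sqrt V).$$
We choose this constant so that also $w\ge\|\mathbf R_t\|$.

Lemma 2(ii) now reads $V\le2mv+Cm^2u(u+\sqrt V)$. By Young's inequality,
$$V\le C(mv+m^4u^2),\qquad w\le C\big(m^2u^2+u\sqrt{mv}\big).\tag{10}$$
By (9), $\mathbf E_t=\Pi_t\mathbf R_t-\mathbf F_t$. Lemma 2(i), (8) and (10) give, throughout the window,
$$\|\mathbf E_t\|\le v+4mw\le C(v+m^3u^2),\qquad\frac1N\sum_i(\kappa_t^i)^2\le Cm^2(v+m^3u^2).\tag{11}$$

*Step 3: choose a new reference.* At time $m$, the contribution of $\mathbf p_0$ to any $p_m^i$ is within $4m\delta s\sqrt N$ of $\bar p_0$. The increments contribute at most $m\delta$. So, by (3),
$$\|p_m^i-p_m^j\|_F\le8m\delta s\sqrt N+2m\delta\le4m\delta,$$
and the same holds for $q$.

Choose $j$ as in (7) for the family $\mathbf U_m$. Then $v_m^j\le2V$. Drop the index $m$, take $(B^j,A^j)$ as the new reference, and set
$$\hat p^i=(p^i-p^j)Q^j,\qquad\hat q^i=Q^{j\top}(q^i-q^j).$$
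These have norms at most $4m\delta$, and
$$X^i-X^j-\hat p^iA^j-B^j\hat q^i=U^i-U^j+(p^i-p^j)(A-Q^jA^j)+(B-B^jQ^{j\top})(q^i-q^j).$$
By (7), (8) and Lemma 2(iii), this family has norm at most
$$\sqrt2\operatorname{dis}(\mathbf U_m)+2u\kappa_m^j\le\frac v4+Cm^2w\le\frac v2+Cm^5u^2 .$$
The last step uses (10) and Young's inequality.

Thus each window turns a $v$-aligned state into a $(v/2+Cm^7\delta^2)$-aligned state. After $n$ windows, we may take $v\le\sqrt2\,2^{-n}\Delta_0+Cm^7\delta^2$. Substituting in (11) proves both claims. ∎

### A.4 Proof for Proposition 2

Let $H(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Then $\|H(X)\|_F=\sqrt2\|X\|_F$ and $|H(X)|=\operatorname{diag}(|X^\top|,|X|)$. For an odd function $\phi$, we have $\phi(H(X))=H(\phi(X))$.

For symmetric $H,H'$ and a Lipschitz function $\phi$,
$$\|\phi(H)-\phi(H')\|_F\le\operatorname{Lip}(\phi)\,\|H-H'\|_F.\tag{12}$$
To see this, note that $y^\top(\phi(H)-\phi(H'))y'=(\phi(x)-\phi(x'))\,y^\top y'$ for eigenpairs $(x,y)$ of $H$ and $(x',y')$ of $H'$. Square and sum over both eigenbases. The case $\phi=|\cdot|$ is the inequality of [16], and gives
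$$\|\mathcal P_X(g)-\mathcal P_{X'}(g)\|_F\le2\|g\|_F\|X-X'\|_F.\tag{13}$$

An SGD step from balanced factors produces
$$(B-\alpha gA^\top)(A-\alpha B^\top g)=X-\alpha\mathcal P_X(g)+\alpha^2gX^\top g.\tag{14}$$
Theorem 1 applies with $\delta=\alpha Gc$, so $\|\mathbf E_t\|\lesssim m^7\alpha^2+2^{-t/m}\Delta_0$. By (14),
$$\operatorname{dis}(\mathbf X_{t+1})\le(1-\gamma)\operatorname{dis}(\mathbf X_t)+\mathcal O(\alpha)+\|\mathbf E_t\| .$$
Since $m^7\alpha\le1$, $2/\gamma\le m$ and $2^{-1/m}\ge1-\gamma/2$, summing the geometric series gives the disagreement bound.

Now average (14) over the agents. Mixing preserves the mean, and truncation subtracts $\bar E_t$. Replace $\mathcal P_{X_t^i}$ by $\mathcal P_{\bar X_t}$ using (13), and $\nabla f^i(X_t^i)$ by $\nabla f^i(\bar X_t)$ using smoothness. This yields (2) with
$$\|e_t\|_F\lesssim\alpha\operatorname{dis}(\mathbf X_t)+\alpha^2+\|\mathbf E_t\|\lesssim m^7\alpha^2+2^{-t/m}\Delta_0.\qquad∎$$

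### A.5 Proof for Theorem 2

Put $\beta=m^7\alpha\le1/m$ and $t_0=\lceil m\log_2(2+\Delta_0/\alpha^2)\rceil$. Since $\alpha m\le\alpha^{7/8}$, we have $\alpha t_0\lesssim1+\Delta_0$.

On the ball $\|X\|_2\le c^2$, we have $\mathcal S\lesssim1$. The rounds before $t_0$ therefore contribute $\mathcal O(D/(\alpha T))$ to either average. As $f$ is $G$-Lipschitz, summing (2) gives $f(\bar X_{t_0})-f^*\lesssim D$. It remains to treat $t\ge t_0$, where
$$\|e_t\|_F\lesssim\alpha\beta,\qquad\operatorname{dis}(\mathbf X_t)\lesssim\beta .$$
Write $\mathbb E_t$ for expectation given the past. Then $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|_F^2\le\zeta^2/N$.

**Part (a).** Smoothness and (2) give
$$\mathbb E_tf(\bar X_{t+1})\le f(\bar X_t)-\alpha\mathcal S(\bar X_t)+\mathcal O(\alpha\beta).$$
By (13), $\mathcal S$ is $\mathcal O(1)$-Lipschitz on the ball. So $\frac1N\sum_i\mathcal S(X_t^i)\le\mathcal S(\bar X_t)+\mathcal O(\beta)$. Summing over $t$ proves (a).

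**Part (b).** We use the potential $\Phi_t=f(\varphi(\bar X_t))$. It is insensitive to $e_t$ in the directions where $\mathcal P_{\bar X_t}$ is small. Note that
$$\alpha\le\beta\le\varepsilon,\qquad\varepsilon\sqrt r\le1,\qquad\beta^2/\varepsilon=\varepsilon^2,\qquad0\le\varphi'\le9/8 .$$

Fix $t$ and write
$$X=\bar X_t,\qquad\hat g=\nabla f(\varphi(X)),\qquad\bar g=\nabla f(X)+\xi_t,\qquad Z=-\alpha\mathcal P_X\bar g+e_t .$$
Thus $\bar X_{t+1}=X+Z$. The odd function $x-\varphi(x)$ is 1-Lipschitz and bounded by $\varepsilon/2$. Also, $X$ is within $\mathcal O(\beta)$ of a matrix of rank at most $r$. By (12),
$$\|X-\varphi(X)\|_F+\|\nabla f(X)-\hat g\|_F\lesssim\varepsilon\sqrt r.\tag{15}$$
In particular, $\Phi_{t_0}-f^*\lesssim D$.

*Step 1: multipliers.* Let $x_a$ be the eigenvalues of $H=H(X)$. For a $d\times k$ matrix $g$, let $g_{ab}$ be the entries of $H(g)/\sqrt2$ in an orthonormal eigenbasis of $H$. These coordinates preserve inner products.

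Put $\theta_a=x_a^2/(x_a^2+\varepsilon^2)$. The operators $\mathcal P_X$ and $\mathcal P_{\varphi(X)}$ multiply entries by
$$\rho_{ab}=|x_a|+|x_b|\qquad\text{and}\qquad\hat\rho_{ab}=\theta_a|x_a|+\theta_b|x_b|,$$
respectively. The derivative $\mathcal D$ of $\varphi$ at $X$ multiplies entries by the divided differences of $\varphi$:
$$\mu_{ab}=\frac{x_a^2x_b^2+\varepsilon^2(x_a^2+x_ax_b+x_b^2)}{(x_a^2+\varepsilon^2)(x_b^2+\varepsilon^2)}\in[0,9/8].$$
From $|x_ax_b|\le(x_a^2+x_b^2)/2$, we get $\frac12(\theta_a+\theta_b)\le\mu_{ab}\le\frac32(\theta_a+\theta_b)$. Also $\theta_a\le|x_a|/(2\varepsilon)$. Hence
$$\mu_{ab}\rho_{ab}\ge\tfrac12\hat\rho_{ab},\qquad\mu_{ab}\le\rho_{ab}/\varepsilon,\qquad\rho_{ab}\le\hat\rho_{ab}+\varepsilon.\tag{16}$$

Define $\Psi=\sum_{a,b}\mu_{ab}\rho_{ab}\hat g_{ab}^2$. By (16), $\Psi\ge\frac12\mathcal S(\varphi(X))$. By (15) and (16),
$$\mathbb E_t\langle\bar g,\mathcal P_X\bar g\rangle\lesssim\Psi+\varepsilon+r\varepsilon^2+\zeta^2/N.\tag{17}$$

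*Step 2: the first-order term.* Young's inequality, (15) and (16) give
$$\alpha\big|\langle\hat g,\mathcal D\mathcal P_X(\nabla f(X)-\hat g)\rangle\big|\le\frac{\alpha\Psi}4+\mathcal O(\alpha r\varepsilon^2),$$
$$|\langle\hat g,\mathcal De_t\rangle|\le\frac{\alpha\Psi}4+\frac{\|e_t\|_F^2}{\alpha\varepsilon}.$$
Since $\|e_t\|_F^2/(\alpha\varepsilon)\lesssim\alpha\varepsilon^2$,
$$\mathbb E_t\langle\hat g,\mathcal DZ\rangle\le-\frac{\alpha\Psi}2+\mathcal O(\alpha r\varepsilon^2).\tag{18}$$

*Step 3: the remainder.* We have $\varphi(H)=H-\varepsilon^2\operatorname{Re}(H-\mathrm i\varepsilon I)^{-1}$. Put
$$W=(H^2+\varepsilon^2I)^{-1/4},\qquad\Omega=W(H-\mathrm i\varepsilon I)W,\qquad K=WH(Z)W .$$
The matrix $\Omega$ is unitary, and $\|W\|_2^2\le1/\varepsilon$. Moreover,
$$\sqrt{(x_a^2+\varepsilon^2)(x_b^2+\varepsilon^2)}\ge\varepsilon\max\{\varepsilon,\rho_{ab}/2\}.$$
Since $Z_{ab}=-\alpha\rho_{ab}\bar g_{ab}+(e_t)_{ab}$, this gives
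$$\varepsilon\|K\|_F^2\lesssim\alpha^2\langle\bar g,\mathcal P_X\bar g\rangle+\|e_t\|_F^2/\varepsilon.\tag{19}$$
In particular, $\|K\|_F^2\lesssim\alpha$, so $\|K\|_2\le1/2$ when $\alpha_0$ is small.

Expand $(H+H(Z)-\mathrm i\varepsilon I)^{-1}=W(\Omega+K)^{-1}W$ in a Neumann series. The terms of degree at least two in $K$ have total Frobenius norm at most $2\|K\|_F^2/\varepsilon$. Therefore
$$\|\varphi(X+Z)-\varphi(X)-\mathcal DZ\|_F\le2\varepsilon\|K\|_F^2.\tag{20}$$
By (12), $\|\varphi(X+Z)-\varphi(X)\|_F^2\lesssim\|Z\|_F^2$, which is also bounded by a constant times the right side of (19).

*Step 4: descent.* Smoothness of $f$, the bound $\|\hat g\|_F\le G$, and (17)–(20) give
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac{\alpha\Psi}2+\mathcal O\Big(\alpha^2\Psi+\alpha r\varepsilon^2+\frac{\alpha^2\zeta^2}N\Big).$$
For small $\alpha_0$, the term $\mathcal O(\alpha^2\Psi)$ is at most $\alpha\Psi/4$. Summing,
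$$\frac1T\sum_{t_0\le t<T}\mathbb E\,\mathcal S(\varphi(\bar X_t))\lesssim\frac D{\alpha T}+\frac{\alpha\zeta^2}N+r\varepsilon^2.\tag{21}$$

*Step 5: from the mean to the agents.* Let $\psi=|\varphi|^{1/2}$. For any matrix $X$,
$$\mathcal S(\varphi(X))^{1/2}=\big\|\psi(H(X))\,H\big(\nabla f(\varphi(X))\big)\big\|_F .$$
Since $\varphi'(x)\le3x^2/(x^2+\varepsilon^2)$, we have $\psi'^2\le9/(8\varepsilon)$. By (12), the displayed quantity is $\mathcal O(\varepsilon^{-1/2})$-Lipschitz on the ball $\|X\|_2\le c^2$. Hence
$$\frac1N\sum_i\mathcal S(\varphi(X_t^i))\le2\mathcal S(\varphi(\bar X_t))+\mathcal O(\beta^2/\varepsilon).$$
Combine this with (21) and $\beta^2/\varepsilon\le r\varepsilon^2\le m^{11}\alpha^{4/3}$. ∎

### A.6 Proofs for Theorem 3 and Proposition 1

**Theorem 3.** Take $d=k=r=2$, so that $\mathcal T(Y)=\{Y\}$, and let $X_0^i=I$. Let $\ell$ be the Huber function that equals $x^2/2$ on $[-2,2]$. Every agent uses
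$$f(X)=\ell(X_{11}-1)+\ell(X_{22}+1),\qquad g=\nabla f(X)+\frac\chi4\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
with independent uniform signs $\chi$. Assumptions 2 and 3 hold with $L=1$, $G=3$ and $\zeta^2=1/8$.

We first show that the convex set
$$\mathcal K=\{X\succeq0:\ 1/2\le X_{11}\le2,\ X_{22}\le1\}$$
is invariant. For $X\in\mathcal K$, balanced factors satisfy $A=B^\top$. The local step preserves this relation because $g$ is symmetric. The rows $y_1,y_2$ of $B$ become
$$y_1^+=(1+\alpha-\alpha\|y_1\|^2)\,y_1-\tfrac{\alpha\chi}4y_2,\qquad y_2^+=(1-\alpha-\alpha\|y_2\|^2)\,y_2-\tfrac{\alpha\chi}4y_1 .$$

For $\alpha\le1/5$, the function $x(1+\alpha-\alpha x^2)$ is increasing on $[1/\sqrt2,\sqrt2]$. It moves each endpoint inward by more than $\alpha/4$. So $\|y_1^+\|$ stays in this interval. Also, $\|y_2^+\|\le1-\alpha+\sqrt2\alpha/4\le1$. Mixing preserves $\mathcal K$ by convexity. In particular, Assumption 4 holds with $c^2=3$.

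Let $z_t=\mathbb E(\bar X_t)_{22}$. Taking the expectation of $\|y_2^+\|^2$ and averaging over agents gives
$$z_{t+1}\ge(1-4\alpha)z_t+\alpha^2/32 .$$
Since $z_0=1\ge z_T$, summing yields $\frac1T\sum_{t<T}z_t\ge\alpha/128$. The recursion also gives $z_t\ge(1-4\alpha)^t$, so
$$\frac1T\sum_{t<T}z_t\ge\frac{1-(1-4\alpha)^T}{4\alpha T}\ge\frac1{1+4\alpha T}.$$
On $\mathcal K$,
$$\mathcal S(X)=2(X_{11}-1)^2X_{11}+2(X_{22}+1)^2X_{22}\ge2X_{22}.$$
Adding the two lower bounds proves the first inequality of the theorem. For the second, use the first summand when $\alpha\ge5/\sqrt T$ and the second summand otherwise. ∎

**Proposition 1.** Take $r=1$ and $d=k=N=2$. Let $f^i(X)=\frac12\|X-e_ie_i^\top\|_F^2$, and let $\Pi$ have diagonal entries $3/4$ and off-diagonal entries $1/4$. Start from $B^i=0$ and $A^i=e_i^\top$.

Suppose that, up to a common sign of its two factors, each agent holds $B^i=xe_i$ and $A^i=e_i^\top$, with $0\le x\le4\alpha$. A gradient step has increments of norm at most $\alpha$. It produces the product $z\,e_ie_i^\top$, where
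$$z=\big(x+\alpha(1-x)\big)\big(1+\alpha x(1-x)\big)\in\big[\alpha,\ 5\alpha(1+\alpha/4)\big].$$
After mixing, the TSVD keeps $\frac34z\,e_ie_i^\top$ and discards the neighbor's entire contribution, whose norm is $z/4\ge\alpha/4$. The new state has the same form, with $x^+=3z/4\le4\alpha$.

Finally, $\nabla f(X)=X-I/2$, so $\|\nabla_Bf\|_F=1/2-x\ge1/4$. ∎

### A.7 A sufficient condition for Assumption 4

Suppose there are $\lambda,R>0$ such that every sampled gradient satisfies $\langle g,X\rangle\ge\lambda\|X\|_*$ whenever $\operatorname{rank}X\le r$ and $\|X\|_*\ge R$. A local step from balanced factors gives
$$\|B^+A^+\|_*\le\tfrac12\big(\|B^+\|_F^2+\|A^+\|_F^2\big)\le(1+\alpha^2G^2)\|X\|_*-2\alpha\langle g,X\rangle .$$
Let $\alpha\le2\lambda/G^2$. The right side is then at most $\|X\|_*$ when $\|X\|_*\ge R$, and at most $(1+\alpha G)^2R$ otherwise.

Neither mixing nor truncation increases the largest nuclear norm in the network. So, for $\alpha\le\min\{1,2\lambda/G^2\}$, Assumption 4 holds with
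$$c^2=\max\Big\{\max_i\|X_0^i\|_*,\ (1+G)^2R\Big\}.$$
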